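\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\TC}{\mathsf{TC}}

\title{\LARGE \bf The Exact Bit Rate of Network Regression\\ and the Cost of an Integer Ridge Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study elastic net regression in a network where each node's loss depends on its own variables and those of its neighbors, and ask how many bits each node must broadcast per bit of accuracy.
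We show that, on every graph, for every data set, and for all but countably many ridge weights, a nondegenerate solution can be computed with asymptotically no more bits than a single gradient iteration at the final precision.
Under a generic rank condition, this rate is exactly optimal at every node at once.
We then show that exceptional weights exist. For a regression problem with $0/1$ data on a regular graph, and a rational ridge weight in an explicit range, the rate is attainable if and only if the weight is not an integer.
\end{abstract}

\section{Introduction}

We study regularized regression in a network whose nodes can send only bits, and only to their neighbors. Node $i$ owns a block $x_i$ of the variables and a quadratic loss that involves its own block and those of its neighbors. It must learn its block of the global minimizer to $K$ binary places.

McGlohon and Patterson~\cite{MP}, building on work of Pu, Zeilinger, and Jones~\cite{PZJ}, solve this problem by quantization refinement. The nodes repeatedly exchange states and gradients, using quantizers whose intervals shrink geometrically. If no value leaves its interval, a node sends a number of bits proportional to $K$. We call the constant of proportionality its \emph{rate}. The rates of such methods, including those in~\cite{MSL,MSLee}, grow with the condition number.

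The study of the least possible number of bits goes back to Tsitsiklis and Luo~\cite{TL}. When there is a coordinator, quantized preconditioning makes the dependence on the condition number logarithmic for least squares~\cite{ADA,Gha}, with each node exchanging vectors of the global dimension. For a single worker and a server, Lin, Kostina, and Hassibi~\cite{LKH} obtain sharp constants within a class of gradient methods. To our knowledge, the optimal rates on a general graph were not known.

In this work, we ask whether the whole computation can be as cheap as \emph{one} exchange of $K$-bit states and gradients. It would be, if each node could simply announce its state and gradient at the optimum. The difficulty is that each announcement depends on the others. We find that whether this circularity can be broken at no cost depends on the arithmetic of the data. Our contributions are the following.
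\begin{itemize}
\item We give a deterministic refinement algorithm, free of overflow, in which the rate of node $i$ approaches the number $M_i$ of active variables in its neighborhood. It applies on any graph and at any condition number, for all but countably many ridge weights.
\item We prove a matching lower bound. The attainable rate vectors are generically exactly those with $\rho_i\ge M_i$ for all $i$ (Theorem~\ref{main.thm}).
\item We prove that the exceptions cannot be removed. In an explicit example, the rates $M_i$ are attainable with ridge weight $0.9$ or $1.1$, but no deterministic protocol attains them with weight $1$ (Theorem~\ref{integer.thm}).
\end{itemize}
These are statements about communication as $K\to\infty$ on a fixed network. Local computation is unrestricted, and the lower-order terms are far too large for practical use.

Several tools come from other areas. Solving a linear system from its least significant digit is Dixon's method~\cite{Dix}, and valuations were used to order transmissions in cyclic networks by Li and Sun~\cite{LS}. Circular dependence in network codes is studied in~\cite{HKNW,BK}, where it is shown that some circular codes can be repaired cheaply and others cannot. Digit sets built from monomials come from interference alignment~\cite{CJ,Mot,SB}, and our discontinuity resembles the one found for interference channels by Etkin and Ordentlich~\cite{EO}. Our quantizer is a variant of random subset sums~\cite{Lue}. The impossibility proof combines the copy construction of Zhang and Yeung~\cite{ZY} with the lifting of a protocol to a larger network~\cite{Ang,BV}.

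Section~\ref{prelim.sec} develops a modular iteration and a quantizer suited to it. Section~\ref{problem.sec} states the model. We describe the algorithm in Section~\ref{alg.sec} and prove its optimality in Section~\ref{analysis.sec}. Section~\ref{example.sec} treats integer ridge weights, and Section~\ref{conclusion.sec} lists what remains open.

\section{Preliminaries}\label{prelim.sec}

Logarithms are to base $2$. We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces.

\subsection{Iteration Modulo an Ideal}

Suppose that $x=2(q-A_0x)$, where all entries are integers. This is the optimality condition of a ridge regression with weight $1/2$. Iterating the equation may diverge over the reals. However, $x$ modulo $2^{t-1}$ determines $x$ modulo $2^t$. The digits of $x$ can therefore be found from the least significant one upward, and no digit is ever revised. We need a general form of this observation.

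Let $\cR\subset\mathbb{R}$ be a finitely generated ring containing $1$, and let $\cI\neq\cR$ be an ideal, with $\cI^0=\cR$. We call $B\in\cR^{n\times n}$ \emph{liftable} if $B_{uv}\in\cI$ whenever $v\ge u$.

\begin{lemma}\label{lift.lem}
Let $B$ be liftable.
\begin{enumerate}
\item The real matrix $I-B$ is invertible.
\item Let $z,a\in\cR^n$ satisfy $z=Bz+a$, and fix $u$ and $t\ge1$. For each $v$ with $B_{uv}\ne0$, let $\tilde z_v\in\cR$ be congruent to $z_v$ modulo $\cI^t$ if $v<u$, and modulo $\cI^{t-1}$ if $v\ge u$. Then
\[
a_u+\textstyle\sum_v B_{uv}\tilde z_v\equiv z_u \pmod{\cI^t}.
\]
\item For every finite $\Sigma'\subset\cR$, there is a $t_{\max}$ such that distinct elements of $\Sigma'$ are incongruent modulo $\cI^{t_{\max}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Modulo $\cI$, the matrix $I-B$ is triangular with unit diagonal. Its determinant lies in $1+\cI$, which does not contain $0$. In part 2, every term $B_{uv}(\tilde z_v-z_v)$ lies in $\cI^t$. For part 3, Krull's intersection theorem states that $\bigcap_t\cI^t=\{0\}$ for a proper ideal of a Noetherian integral domain~\cite[Cor.~10.18]{AM}. The ring $\cR$ is such a domain by Hilbert's basis theorem.
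\end{proof}

\subsection{Aligned Quantization}

To apply Lemma~\ref{lift.lem} to real data, we represent a real number by a string of $p$ digits from $\cR$, together with an offset that plays the role of a dither. We want the solution of a system of digits to lie in an alphabet only slightly larger than that of its right-hand side.

\begin{theorem}\label{quant.thm}
Let $B\in\cR^{n\times n}$ with $I-B$ invertible over $\mathbb{R}$, and let $\gamma>0$. There are finite sets $\Sigma,\Sigma'\subset\cR$, with $|\Sigma|\ge2$, that have the following properties.
\begin{enumerate}
\item $|\Sigma'|\le|\Sigma|^{1+\gamma}$, and $(I-B)^{-1}$ maps $\Sigma^n$ into $(\Sigma')^n$.
\item For every $p\ge2$, there are a vector $\xi\in[0,1]^p$ and a set $\cO\subset\mathbb{R}$ of size $O(p^2)$ such that every $r\in[-1,1]$ satisfies
\[
|r-\nu-\xi\tp a|\le|\Sigma|^{-p}\quad\text{for some }\nu\in\cO,\ a\in\Sigma^p .
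\]
The implied constant depends only on $\Sigma$.
\end{enumerate}
\end{theorem}
We defer the proof to the appendix.

\section{Problem Formulation}\label{problem.sec}

We use the network of~\cite{MP,PZJ}, a connected undirected graph on $N\ge2$ nodes. The set $\cN_i$ contains $i$ and its neighbors. Node $i$ owns $x_i\in\mathbb{R}^{m_i}$, and $x_{\cN_i}=E_ix$ lists the variables owned by the nodes of $\cN_i$. The problem is
\begin{equation}\label{problem.eq}
\underset{x}{\text{minimize}}\ \ \sum_{i=1}^N\Big(\tfrac12 x_{\cN_i}\tp Q_ix_{\cN_i}-q_i\tp x_{\cN_i}\Big)+\lambda_1\|x\|_1+\frac{\lambda_2}{2}\|x\|_2^2 .
\end{equation}
The weights $\lambda_1,\lambda_2\ge0$ and the graph are public. The symmetric matrix $Q_i$ and the vector $q_i$ are private to node $i$. These are the losses with affine gradients of~\cite{MP}, with the factor $1/N$ absorbed. The loss $\frac12\|H_ix_{\cN_i}-h_i\|_2^2$ corresponds to $Q_i=H_i\tp H_i$ and $q_i=H_i\tp h_i$. Define
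\[
A_0=\sum_iE_i\tp Q_iE_i,\qquad A=A_0+\lambda_2I,\qquad q=\sum_iE_i\tp q_i .
\]
An \emph{instance} is a tuple $\theta=(Q_i,q_i)_{i=1}^N$ for which $A$ is positive definite. The instances form an open set $\Theta$, on which the minimizer $x^\star$ is continuous.

A \emph{protocol} is deterministic and runs in synchronous rounds. In each round, every node broadcasts a binary word to its neighbors. The word is an arbitrary function of the node's data and the words it has heard. It must belong to a prefix-free set determined by the round number and the node's own earlier words. This set may consist of the empty word alone, so scheduled silence is free, but timing carries no information. The \emph{transcript} $T_i$ is the concatenation of the words of node $i$, and it determines those words. Each node eventually falls silent and outputs $\hat x_i$. The protocol is \emph{$K$-accurate} on an instance if $\|\hat x-x^\star\|\le2^{-K}$.

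A rate vector $\rho\in\mathbb{R}^N$ is \emph{attainable at $\theta$} if, for every $\gamma>0$, there is a neighborhood $\cU$ of $\theta$ with the following property. For all large $K$, some protocol is $K$-accurate throughout $\cU$ and satisfies $|T_i|\le(\rho_i+\gamma)K$ there, for every $i$. A neighborhood is needed because the answer to a single instance can be built into a protocol. The definition lets the protocol depend on $\theta$, which strengthens our lower bounds. Theorem~\ref{main.thm} shows that the upper bound does not need this dependence.

The \emph{active set} $S$ is the support of $x^\star$ if $\lambda_1>0$, and the set of all coordinates if $\lambda_1=0$. Let $S_i$ be the set of active coordinates owned by node $i$, and put
\[
\bar S_i=\bigcup_{j\in\cN_i}S_j,\qquad M_i=|\bar S_i| .
\]
In one gradient iteration on the active variables, node $i$ broadcasts its state and the gradient blocks of its neighbors, which is $M_i$ numbers. We use three assumptions.

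\begin{assumption}\label{nondeg.as}
The solution is nondegenerate: $|(Ax^\star-q)_c|<\lambda_1$ for every $c\notin S$.
\end{assumption}

\begin{assumption}\label{arith.as}
For some real $\eta\ne0$, no polynomial with integer coefficients and constant term $1$ vanishes at the tuple of entries of $W=I-\eta A$.
\end{assumption}

\begin{assumption}\label{rank.as}
For every $i$, the submatrix $A[S\setminus\bar S_i,\,S_i]$ has rank $|S_i|$.
\end{assumption}

Assumption~\ref{nondeg.as} is vacuous if $\lambda_1=0$. For fixed $A$, it can fail only when $q$ lies on one of finitely many hyperplanes. Indeed, once the support and signs are fixed, $(Ax^\star-q)_c$ is a nonconstant affine function of $q$. Assumption~\ref{rank.as} is used only for the lower bound. The next result shows that Assumptions~\ref{arith.as} and~\ref{rank.as} are mild.

\begin{proposition}\label{generic.prop}
\begin{enumerate}
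\item Assumption~\ref{arith.as} holds if $\lambda_2$ is not a root of any monic polynomial over the ring generated by the entries of $A_0$. For any data, it therefore holds for all but countably many $\lambda_2$. If $A_0$ has integer entries, it holds for every rational $\lambda_2\notin\mathbb{Z}$.
\item Fix $\lambda_2\ge0$, and let $Q_i=H_i\tp H_i$, where each $H_i$ has at least $\max_jm_j$ rows. For almost every $(H_1,\dots,H_N)$, Assumption~\ref{arith.as} holds. So does Assumption~\ref{rank.as}, provided that, for each $i$, the nodes at distance two from $i$ own at least $|S_i|$ active coordinates.
\end{enumerate}
\end{proposition}

\begin{proof}
In part 1, we have $\lambda_2\ne0$. Take $\eta=1/\lambda_2$, so that $W=-A_0/\lambda_2$. If $P(W)=0$ and $P$ has constant term $1$, then multiplying by $\lambda_2^{\deg P}$ gives a monic equation for $\lambda_2$. The ring is countable, and a rational root of a monic integer polynomial is an integer.

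In part 2, take $\eta=1/(1+\lambda_2)$. If each $H_i$ merely selects $x_i$, then $W=0$. Hence each of the countably many expressions $P(W)$ is a nonzero polynomial in the $H_i$, and it vanishes only on a null set. Next, fix a node $i$ and one of the finitely many candidates for $S$. Match the coordinates $c\in S_i$ to distinct coordinates $c'\in S$ owned at distance two. For each pair, give a common neighbor a row with ones at $c$ and $c'$, and set all other entries to zero. The corresponding minor of $A$ is then $\pm1$, so this minor is a nonzero polynomial in the $H_i$.
\end{proof}

For example, part 1 applies to all binary floating-point data when $\lambda_2=1/10$, since $1/10$ satisfies no monic equation over $\mathbb{Z}[1/2]$.

\section{Algorithm}\label{alg.sec}

Fix a reference instance $\theta$ that satisfies Assumptions~\ref{nondeg.as} and~\ref{arith.as}. The algorithm solves every instance $\theta'$ close to $\theta$. Primes on data refer to $\theta'$.

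Let $\sigma$ be the sign vector of $x^\star_S$ at $\theta$. By Assumption~\ref{nondeg.as} and continuity, for $\theta'$ near $\theta$, the vector supported on $S$ that solves
\begin{equation}\label{active.eq}
A'[S,S]\,x_S=q'_S-\lambda_1\sigma
\end{equation}
satisfies the optimality conditions of~\eqref{problem.eq}. Thus the active set is locally constant, and it suffices to solve~\eqref{active.eq}. We may assume that $S$ is nonempty.

Let $\cR$ be the ring generated by $1$ and the entries of $W$, and let $\cI$ be the ideal generated by those entries. Assumption~\ref{arith.as} says exactly that $\cI\ne\cR$. If $W_{cc'}\ne0$, then some set $\cN_i$ contains the owners of both coordinates. Assigning each entry to one such node gives $W=\sum_iE_i\tp W_iE_i$, where the entries of $W_i$ lie in $\cI$. Node $i$ can compute $W_i'=W_i-\eta(Q_i'-Q_i)$, and $\sum_iE_i\tp W_i'E_i=I-\eta A'$. For $c\in\bar S_i$, let
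\[
\varphi_{ic}(x)=\sum_{c'\in\bar S_i}(W_i')_{cc'}\,x_{c'}+\eta\,(q_i')_c .
\]
Summing over the nodes $i$ with $c\in\bar S_i$ gives $x_c-\eta(A'x-q')_c$. Equation~\eqref{active.eq} is therefore equivalent to the following equations, one group for each node $i$:
\begin{equation}\label{local.eq}
\begin{aligned}
g_{ic}&=\varphi_{ic}(x), && c\in\bar S_i\setminus S_i,\\
x_c&=\varphi_{ic}(x)+\textstyle\sum_{j\in\cN_i\setminus\{i\}}g_{jc}-\eta\lambda_1\sigma_c, && c\in S_i .
\end{aligned}
\end{equation}

We say that node $i$ \emph{owns} the $M_i$ unknowns on the left, and \emph{sees} all unknowns owned by nodes of $\cN_i$. Collect the $n=\sum_iM_i$ unknowns in a vector $y$, with all of the $g_{ic}$ first. Then~\eqref{local.eq} reads $y=B'y+b'$. Each row is known to its owner and involves only unknowns that the owner sees. Both $B'$ and $b'$ are continuous in $\theta'$, and we write $B$ and $b$ for their values at $\theta$. The coefficients of the $g_{jc}$ lie below the diagonal, and all other entries of $B$ lie in $\cI$. Hence $B$ is liftable.

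Given $\gamma>0$ and $p\ge2$, take $\Sigma,\Sigma',\xi,\cO$ from Theorem~\ref{quant.thm} and $t_{\max}$ from Lemma~\ref{lift.lem}. Note that $t_{\max}$ does not depend on $p$. Set
\[
\ell=p\log|\Sigma|,\qquad U_s=(\|b\|+1)\,2^{-(\ell-1)s}.
\]

\begin{algorithm}[h]
\caption{Aligned quantization refinement at node $i$}\label{main.alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} $y^{(0)}_v=0$ for every unknown $v$ that $i$ sees
\For{$s=0,1,\dots$}
  \For{each unknown $u$ that $i$ owns}
    \State Compute the residual $r^{(s)}_u=b'_u+(B'y^{(s)})_u-y^{(s)}_u$
    \State Choose $\nu_u\in\cO$ and $a_u\in\Sigma^p$ with $|r^{(s)}_u/U_s-\nu_u-\xi\tp a_u|\le2^{-\ell}$
  \EndFor
  \State Flood the indices of the offsets, so that every node knows $\nu\in\cO^n$
  \State $Z_v\gets(\Sigma')^p$ for every $v$ that $i$ sees
  \For{$t=1,\dots,t_{\max}$}
    \For{$u=1,\dots,n$}
      \If{$i$ owns $u$}
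        \State Pick any $\tilde z_v\in Z_v$ for each $v$ with $B_{uv}\ne0$
        \State $Z_u\gets\{\zeta\in Z_u:\ \zeta\equiv a_u+\sum_vB_{uv}\tilde z_v\pmod{\cI^t}\}$
        \State Broadcast the position of the new $Z_u$
      \ElsIf{a neighbor owns $u$}
        \State Update $Z_u$ from the position received
      \EndIf
    \EndFor
  \EndFor
  \State $y^{(s+1)}_v=y^{(s)}_v+U_s\big(\xi\tp z_v+((I-B)^{-1}\nu)_v\big)$ for every $v$ that $i$ sees, where $Z_v=\{z_v\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{main.alg} has two levels. The outer loop quantizes the residual on an interval that shrinks at each iteration. The resulting digit strings $a_u$ are never transmitted. The inner loops solve the system $z=Bz+a$ exactly, for all $p$ digit positions at once, by narrowing a set $Z_u$ of candidates for each $z_u$. Congruence of strings is meant entrywise.

It remains to define the \emph{position} of a set. The congruence classes modulo $\cI^t$ partition the old set $Z_u$, which the neighbors already know. List the parts in order of decreasing size, breaking ties by a fixed rule. The position of the new set is its place in this list. A position $j$ is sent with a standard prefix code for the integers, in $\log j+O(1+\log\log 2j)$ bits.

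\section{Algorithm Analysis}\label{analysis.sec}

We first show that an outer iteration is an inexact Newton step with $\ell$ bits of relative precision, and that it costs about $\ell$ bits per unknown.

\begin{lemma}\label{stage.lem}
If $\|r^{(s)}\|\le U_s$, then iteration $s$ is well defined, all nodes that see an unknown agree on its new value, and
\begin{equation}\label{newton.eq}
(I-B)(y^{(s+1)}-y^{(s)})=r^{(s)}+e^{(s)},\qquad\|e^{(s)}\|\le2^{-\ell}U_s .
\end{equation}
Node $i$ sends at most $(1+\gamma)M_i\ell+O(\log p)$ bits, where the implied constant does not depend on $p$, $s$, or $\theta'$.
\end{lemma}

\begin{proof}
The quantization step is possible by Theorem~\ref{quant.thm}. By the same theorem, the system $z_u=a_u+\sum_vB_{uv}z_v$ has a solution with $z_u\in(\Sigma')^p$ for every $u$. Let $Z_u^t$ be the set of strings in $(\Sigma')^p$ congruent to $z_u$ modulo $\cI^t$.

We claim that step $(t,u)$ replaces $Z_u^{t-1}$ by $Z_u^t$. By induction, just before this step, $Z_v=Z_v^t$ for $v<u$ and $Z_v=Z_v^{t-1}$ for $v\ge u$. Part 2 of Lemma~\ref{lift.lem} then gives the claim, and part 3 gives $Z_u^{t_{\max}}=\{z_u\}$. Consequently, entry $u$ of the left side of~\eqref{newton.eq} equals $U_s(\xi\tp a_u+\nu_u)$, which proves~\eqref{newton.eq}.

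Every part listed before $Z_u^t$ is at least as large as $Z_u^t$. Its position is therefore at most $|Z_u^{t-1}|/|Z_u^t|$. The logarithms of these bounds telescope:
\[
\sum_{t=1}^{t_{\max}}\log\frac{|Z_u^{t-1}|}{|Z_u^t|}=p\log|\Sigma'|\le(1+\gamma)\ell .
\]
The prefix code adds $O(\log p)$ bits to each of the $M_it_{\max}$ positions sent by node $i$. Flooding the $n$ offsets costs a further $O(\log p)$ bits, since $|\cO|=O(p^2)$.
\end{proof}

We next show that the residual never leaves its quantization interval.

\begin{theorem}\label{upper.thm}
Let $\theta$ satisfy Assumptions~\ref{nondeg.as} and~\ref{arith.as}. For each $\gamma$ and $p$, there is a neighborhood of $\theta$ on which Algorithm~\ref{main.alg} satisfies
\[
\|r^{(s)}\|\le U_s\quad\text{and}\quad\|y^{(s)}-y^\star\|\le2\|(I-B)^{-1}\|\,U_s
\]
for all $s$, where $y^\star$ solves~\eqref{local.eq}. Consequently, $(M_1,\dots,M_N)$ is attainable at $\theta$.
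\end{theorem}

\begin{proof}
Let $F=(B'-B)(I-B)^{-1}$, so that $I-B'=(I-F)(I-B)$. Choose the neighborhood so that~\eqref{active.eq} gives the minimizer, $\|b'\|\le U_0$, and $\|F\|\le2^{-\ell-1}$. Then $\|r^{(0)}\|\le U_0$. If $\|r^{(s)}\|\le U_s$, then~\eqref{newton.eq} gives
\[
r^{(s+1)}=r^{(s)}-(I-F)(r^{(s)}+e^{(s)})=-e^{(s)}+F(r^{(s)}+e^{(s)}).
\]
Thus $\|r^{(s+1)}\|\le2^{-\ell}U_s+2^{-\ell-1}\cdot2U_s=U_{s+1}$. The second bound follows from
\[
y^\star-y^{(s)}=(I-B)^{-1}(I-F)^{-1}r^{(s)}.
\]
It suffices to run $K/(\ell-1)+O(1)$ iterations. By Lemma~\ref{stage.lem}, the rate of node $i$ is at most
\[
\frac{(1+\gamma)M_i\ell+O(\log p)}{\ell-1}.
\]
This is arbitrarily close to $M_i$ if we first take $\gamma$ small and then take $p$ large.
\end{proof}

The converse is a cut-set argument at a single node.

\begin{lemma}\label{cut.lem}
Under Assumption~\ref{nondeg.as}, every attainable $\rho$ satisfies
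\[
\rho_i\ \ge\ \mu_i:=M_i-|S_i|+\operatorname{rank}A[S\setminus\bar S_i,\,S_i].
\]
\end{lemma}

\begin{proof}
Perturb $q_i$ by a small vector $\delta$ supported on $\bar S_i$, and keep all other data fixed. By~\eqref{active.eq}, the variables of the other nodes change by
\[
L_i\delta=\big(A[S,S]^{-1}\delta\big)_{S\setminus S_i}.
\]
We have $L_i\delta=0$ exactly when $\delta=A[S,S_i]\,w$ for some $w$ in the kernel of $A[S\setminus\bar S_i,S_i]$. Hence $L_i$ has rank $\mu_i$. Every neighborhood of $\theta$ therefore contains $\Omega(2^{\mu_iK})$ such perturbations whose images under $L_i$ are more than $2^{1-K}$ apart. The outputs of the other nodes are determined by their fixed data and by $T_i$. These perturbations must then produce distinct transcripts $T_i$, and one of them has length at least $\mu_iK-O(1)$.
\end{proof}

We now remove the dependence on the reference instance and combine the two bounds.

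\begin{theorem}\label{main.thm}
There are protocols $\Pi_1,\Pi_2,\dots$, depending only on the graph, the dimensions, $\lambda_1$, and $\lambda_2$, such that $\Pi_K$ is $K$-accurate on every instance. On each instance that satisfies Assumptions~\ref{nondeg.as} and~\ref{arith.as}, every node $i$ broadcasts at most
\[
M_iK+o(K)\ \text{bits}.
\]
If Assumption~\ref{rank.as} also holds, then $\rho$ is attainable at that instance if and only if $\rho_i\ge M_i$ for all $i$.
\end{theorem}

\begin{proof}
The last claim follows from Theorem~\ref{upper.thm} and Lemma~\ref{cut.lem}.

In $\Pi_K$, the nodes first flood all of their data, rounded down to $\lceil\sqrt K\rceil$ binary places, with every node repeating every value. This identifies a closed cube $\mathcal{C}$ that contains the instance. While $\mathcal{C}\not\subset\Theta$, they flood one more digit. This process ends because $\Theta$ is open.

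Since $x^\star$ is uniformly continuous on $\mathcal{C}$, further flooding gives a protocol that is $K$-accurate on $\mathcal{C}$ and has bounded transcripts. Among all such protocols, fix in advance one that minimizes the integer
\[
\max_i\Big(\sup_{\mathcal{C}}|T_i|-M_iK\Big),
\]
with $M_i$ evaluated at the center of $\mathcal{C}$. The nodes run this protocol.

Suppose the instance satisfies Assumptions~\ref{nondeg.as} and~\ref{arith.as}, and let $\gamma>0$. Theorem~\ref{upper.thm} gives a neighborhood on which the active set is constant and $(M_i+\gamma)K$ bits suffice for large $K$. For large $K$, the first cube lies inside this neighborhood, so the minimum above is at most $\gamma K$. The initial flooding costs $O(\sqrt K)$ bits.
\end{proof}

In~\cite{MP}, a message is charged once for each recipient. Our algorithm is within a factor of two of optimal under that accounting. Messages about $g_{ic}$ are needed only by the owner of $x_c$, so the link from $i$ to $j$ has rate $|S_i|+|S_j|$. These rates sum to $2\sum_i(M_i-|S_i|)$. The proof of Lemma~\ref{cut.lem}, applied to everything a node sends, shows that a total of $\sum_i(M_i-|S_i|)$ is necessary.

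\section{Examples}\label{example.sec}

The experiment in~\cite{MP} uses an $8$-regular graph on $40$ nodes, with $m_i=10$ and random $80\times90$ matrices $H_i$. Suppose these matrices have a joint density. By Proposition~\ref{generic.prop} and Theorem~\ref{main.thm}, almost surely, a nondegenerate solution can be computed at a rate of at most $90$ per node, whatever the condition number. If all variables are active, no node can have a smaller rate in our model.

We now give an example in which Assumption~\ref{arith.as} decides the answer. Take a connected $d$-regular graph with $d\ge4$ and no cycle of length less than $7$. Such graphs exist for every $d$~\cite{ES}. Let $m_i=1$ and $\lambda_1=0$. Node $i$ has one measurement of each variable in $\cN_i$, and one measurement of the sum of its $d$ neighbors' variables. Its loss is $\frac12\|H_ix_{\cN_i}-h_i\|_2^2$, where $H_i$ is the corresponding $0/1$ matrix and $h_i$ is arbitrary.

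Let $D_j$ be the set of $d(d-1)$ nodes at distance two from $j$. The optimality conditions are
\begin{equation}\label{example.eq}
\alpha x_j+\sum_{k\in D_j}x_k=\sum_{i\in\cN_j}(q_i)_j,\qquad\alpha=2d+1+\lambda_2 .
\end{equation}
Assumptions~\ref{nondeg.as} and~\ref{rank.as} hold, and $M_i=d+1$.

\begin{theorem}\label{integer.thm}
In this example, let $\lambda_2$ be rational with $0\le\lambda_2<d(d-3)$. The vector $(d+1,\dots,d+1)$ is attainable if and only if $\lambda_2$ is not an integer. If $\lambda_2$ is an integer, every attainable $\rho$ satisfies
\[
\sum_i\rho_i\ \ge\ N(d+1)+\varepsilon_0,\qquad\varepsilon_0=\frac{1}{(1+Nd)(3d+3)^N}.
\]
\end{theorem}

For $d=8$, each of the weights $0,1,\dots,39$ is thus strictly more expensive than every positive rational weight that is not an integer. The lower bound varies only the measurements $h_i$, so it holds even when the matrices are public. We have not tried to optimize $\varepsilon_0$.

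The proof shows that a protocol without redundancy would also solve a singular system on a larger network. We write $\Ent$ for entropy and $\MI$ for mutual information. For a family $V=(V_1,\dots,V_N)$, let $\TC(V)=\sum_i\Ent(V_i)-\Ent(V)$, and let $V_{-i}$ be the family without $V_i$. Then $\TC(V)\ge0$ and
\begin{equation}\label{tc.eq}
\TC(V)=\TC(V_{-i})+\MI(V_i;V_{-i}).
\end{equation}
The following lemma iterates the construction of~\cite{ZY}.

\begin{lemma}\label{copy.lem}
Let $V_1,\dots,V_N$ take finitely many values, and let $R\ge1$. There is a jointly distributed family, with $R$ copies of each $V_i$, in which every choice of one copy for each $i$ has the law of $V$. The value of $\TC$ for this family is at most $R^N\,\TC(V)$.
\end{lemma}

\begin{proof}
Treat $i=1,\dots,N$ in turn, and let $V'$ be the family of all other variables present at that time. Replace $V_i$ by $R$ variables that, given $V'$, are independent and have the conditional law of $V_i$. This preserves the law of every choice of copies. It changes $\TC$ from $\TC(V')+\MI(V_i;V')$ to $\TC(V')+R\,\MI(V_i;V')$, which is at most $R$ times as large.
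\end{proof}

\medskip
\noindent\emph{Proof of Theorem~\ref{integer.thm}:}
If $\lambda_2$ is not an integer, apply Proposition~\ref{generic.prop} and Theorem~\ref{upper.thm}. Suppose it is an integer. Then $\alpha$ is an integer with $\alpha\le d(d-1)$, and $\Delta=\det A$ is a positive integer.

Consider a protocol that is $K$-accurate on a fixed neighborhood $\cU$ of the instance. Add $3\Delta2^{-K}Y_i$ to $q_i$, where the $Y_i$ are independent and uniform on $\{0,\dots,J-1\}^{\cN_i}$. This amounts to changing $h_i$, since $H_i$ has full column rank. We can choose $J$ with $\log J=K-O(1)$ so that all of these instances lie in $\cU$. The minimizer moves by $3\cdot2^{-K}X$, where $X$ is an integer vector satisfying
\begin{equation}\label{integer.eq}
\alpha X_j+\sum_{k\in D_j}X_k=\Delta\sum_{i\in\cN_j}(Y_i)_j .
\end{equation}
The output of node $i$ determines $X_i$ by rounding. Let $T=(T_1,\dots,T_N)$ and $\tau=\TC(T)$.

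\emph{Step 1: $Y_i$ and $X_i$ are functions of $T_{\cN_i}$.}
Suppose that inputs $Y$ and $Y'$ give the same $T_{\cN_i}$. By induction on the rounds, on the input $(Y_i',Y_{-i})$, node $i$ behaves as it does on $Y'$, and all other nodes behave as they do on $Y$. Hence the inputs $(Y_i',Y_{-i})$ and $Y$ have the same $X_{-i}$. The map $L_i$ in the proof of Lemma~\ref{cut.lem} is injective here, so $Y_i'=Y_i$. The output of node $i$ is a function of $Y_i$ and $T_{\cN_i}$, which proves the claim for $X_i$.

In particular, $T$ determines $Y$. Also, given $Y_{-i}$, the transcript $T_i$ determines $T$, and hence $Y_i$. Therefore
\begin{equation}\label{entropy.eq}
\Ent(T)=N(d+1)\log J,\qquad\Ent(T_i)\ge(d+1)\log J .
\end{equation}

\emph{Step 2: $\Ent(X_k\mid T_k)\le d\tau$.}
Let $v$ be a neighbor of $k$, and choose a path $v,k,i,j$. Since there is no cycle of length less than $7$, this is the only path of length at most three from $v$ to $j$. Thus $k\in D_j$, and $k$ is the only node of $\cN_v$ within distance two of $j$. By Step 1, every term of~\eqref{integer.eq} other than $X_k$ is a function of $T_{-v}$. Hence so is $X_k$.

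List the neighbors of $k$ as $v_1,\dots,v_d$. Since $X_k$ is a function of $T_{\cN_k}$, the chain rule and~\eqref{tc.eq} give
\[
\Ent(X_k\mid T_k)=\sum_{t=1}^d\MI(X_k;T_{v_t}\mid T_k,T_{v_1},\dots,T_{v_{t-1}})\le\sum_{t=1}^d\MI(T_{-v_t};T_{v_t})\le d\tau .
\]
The variables $V_k=(T_k,X_k)$ therefore satisfy $\TC(V)\le(1+Nd)\tau$.

\emph{Step 3: a larger network.}
Apply Lemma~\ref{copy.lem} to $V$ with $R=3(d+1)$. Write $(T_\omega,X_\omega)$ for the value of a copy $\omega$. Partition the copies into $3N$ \emph{stars} $(j,\sigma)$, where $j$ is a node and $\sigma\in\{-1,0,1\}$. The star $(j,\sigma)$ contains one copy of each node of $\cN_j$. Its copy of $j$ is its \emph{center}, whose $X$-value we denote by $X_{j,\sigma}$.

For each $j$, fix a subset $D_j'\subseteq D_j$ of size $\alpha$. Define
\[
\pi_{jk}(\sigma)=-\sigma\ \text{ for }k\in D_j',\qquad\pi_{jk}(\sigma)=0\ \text{ for }k\in D_j\setminus D_j'.
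\]
Each copy \emph{listens} to one copy of each of its neighbors, as follows. The center of $(j,\sigma)$ listens to the other members of its star. Any other member, a copy of some node $i$, listens to that center and, for each neighbor $k\ne j$ of $i$, to the center of $(k,\pi_{jk}(\sigma))$. Define $Y_\omega$ by applying the function of Step 1 to the transcripts of $\omega$ and of the copies it listens to.

The star $(j,\sigma)$, together with the centers it listens to, contains exactly one copy of each node within distance two of $j$. By Lemma~\ref{copy.lem}, their values almost surely occur together in an actual run of the protocol. In that run, the inputs of the nodes of $\cN_j$ are the corresponding $Y_\omega$. This has two consequences.

First, each word of $T_\omega$ is the word that the protocol sends with input $Y_\omega$, after hearing the earlier words of the copies that $\omega$ listens to. By induction on the rounds, the family $(Y_\omega)$ determines every $T_\omega$, and hence every $X_\omega$.

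Second, for every star,
\begin{equation}\label{lifted.eq}
\alpha X_{j,\sigma}+\sum_{k\in D_j}X_{k,\pi_{jk}(\sigma)}=\Delta\sum_{\omega\in(j,\sigma)}(Y_\omega)_j .
\end{equation}

\emph{Step 4: counting.}
The left side of~\eqref{lifted.eq} is given by a $3N\times3N$ matrix. This matrix is singular, because it annihilates the vector with entries $X_{j,\sigma}=\sigma$. It therefore has a nonzero left null vector. Since the stars are disjoint, this vector gives a nontrivial linear relation among the $RN(d+1)$ scalar entries of the $Y_\omega$. One entry is thus determined by the others, and each takes at most $J$ values. Using Lemma~\ref{copy.lem} and~\eqref{entropy.eq} for the first inequality below, we obtain
\[
RN(d+1)\log J-R^N(1+Nd)\tau\ \le\ \Ent\big((T_\omega,X_\omega)_\omega\big)\ \le\ \Ent\big((Y_\omega)_\omega\big)\ \le\ \big(RN(d+1)-1\big)\log J .
\]
Hence $\tau\ge\varepsilon_0\log J$, and
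\[
\sum_i\Ent(T_i)=\Ent(T)+\tau\ge\big(N(d+1)+\varepsilon_0\big)\big(K-O(1)\big).
\]
If $|T_i|\le(\rho_i+\gamma)K$ on $\cU$, then $\Ent(T_i)\le(\rho_i+\gamma)K+1$. Letting $K\to\infty$ and then $\gamma\to0$ completes the proof. \hfill$\blacksquare$

\section{Conclusion}\label{conclusion.sec}

We have determined the optimal broadcast rates for generic elastic net regression on a network. Asymptotically, solving the problem costs each node as much as one exchange of its active state and gradient at the final precision. The condition number affects only lower-order terms. The leading term can nevertheless change with the arithmetic of the data, and in our example it jumps at integer ridge weights.

We do not know the optimal rates at these weights, or whether the jump persists for integers $\lambda_2\ge d(d-3)$. It is also open how small the $o(K)$ term can be made, and whether rates near $M_i$ can be reached with efficient local computation.

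\appendix
\subsection*{Proof of Theorem~\ref{quant.thm}}

\begin{proof}
\emph{Part 1.} Fix $e$ generators of $\cR$. Let $\Lambda_L$ be the additive group generated by the monomials of degree at most $L$ in these generators. It is a finitely generated subgroup of $\mathbb{R}$, so it is free, of some rank $r_L$ with $1\le r_L\le(L+1)^e$.

Let $\Delta=\det(I-B)$, and let $C$ be the adjugate of $I-B$. Choose $h\ge1$ so that all entries of $C$ lie in $\Lambda_h$. Since $r_L$ grows at most polynomially, there is an $L$ with $r_{L+h}\le(1+\gamma/2)r_L$. Fix bases of $\Lambda_L$ and $\Lambda_{L+h}$.

For an integer $J\ge1$, let $\Sigma_0$ consist of the elements of $\Lambda_L$ whose coordinates lie in $[-J,J]$. Multiplication by an entry of $C$ is a fixed $\mathbb{Z}$-linear map from $\Lambda_L$ to $\Lambda_{L+h}$. Hence there is an integer $c_0\ge1$, independent of $J$, such that $C\Sigma_0^n\subseteq(\Sigma')^n$, where $\Sigma'$ consists of the elements of $\Lambda_{L+h}$ with coordinates in $[-c_0J,c_0J]$. Put $\Sigma=\Delta\Sigma_0$. Then $(I-B)^{-1}\Sigma^n=C\Sigma_0^n$, and
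\[
\frac{\log|\Sigma'|}{\log|\Sigma|}=\frac{r_{L+h}\log(2c_0J+1)}{r_L\log(2J+1)}\le1+\gamma
\]
when $J$ is large.

\emph{Part 2.} Let $\delta=|\Sigma|^{-p}$, and let $g$ be the least distance between distinct elements of $\Sigma$. Draw $\xi$ uniformly from $[0,1]^p$. For distinct $a,a'\in\Sigma^p$, choose a position where they differ and condition on the other entries of $\xi$. This shows that
\[
\Pr\big[\,|\xi\tp(a-a')|\le\delta\,\big]\le2\delta/g .
\]
There are $1/\delta$ strings. We can therefore fix $\xi$ so that at most $(1+2/g)/\delta$ ordered pairs, including those with $a=a'$, satisfy $|\xi\tp(a-a')|\le\delta$.

Define the sets of integers
\[
P=\{\lfloor\xi\tp a/\delta\rfloor:a\in\Sigma^p\},\qquad G=\{\lfloor r/\delta\rfloor:r\in[-1,1]\}.
\]
Any two strings that give the same element of $P$ form one of the pairs just counted. By the Cauchy--Schwarz inequality, $\delta^{-2}\le|P|\,(1+2/g)/\delta$, so $|P|=\Omega(1/\delta)$.

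Both $P$ and $G$ lie in $[-J',J']$ for an integer $J'=O(p/\delta)$. If $w$ is a uniformly random integer in $[-2J',2J']$, then a given point of $G$ lies in $w+P$ with probability $|P|/(4J'+1)=\Omega(1/p)$. Since $\log|G|=O(p)$, a union bound shows that $O(p^2)$ independent shifts cover $G$ with positive probability. Fix such shifts, and let $\cO$ consist of the numbers $\delta w$. For every $r\in[-1,1]$, there are then $\nu\in\cO$ and $a\in\Sigma^p$ with
\[
\lfloor r/\delta\rfloor=\lfloor(\nu+\xi\tp a)/\delta\rfloor ,
\]
and so $|r-\nu-\xi\tp a|<\delta$.
\end{proof}

\end{document}
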